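# Quantized Consensus Without Limit Cycles for Strongly Convex Multi-Agent Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a fixed, connected, undirected network minimize a sum of local functions on $\mathbb R^M$ while exchanging only points of a lattice with fixed resolution $\Delta$. The quantized consensus ADMM was proposed to reach exact agreement in this setting, but it can cycle forever. We give a deterministic single-loop algorithm, with the same message format and multiplier update, that cannot cycle. For all closed strongly convex objectives with a common feasible point, smooth or not, the agents reach the same lattice point in finitely many iterations, after which no message changes. They need an iteration counter, a lower bound on the strong convexity modulus, and step sizes below a threshold set by local degrees. They need no bound on the network size or diameter. If each objective is a smooth function of condition number $\kappa$ plus a separable convex term, the error is $O(\sqrt{\kappa M}\Delta)$ on every network. If these terms are also piecewise linear, as in the strongly convex LASSO, a given problem on a given network takes $O(\log(1/\Delta))$ iterations. An asynchronous variant uses a degree bound and no counter. For objectives that are Lipschitz on a common cubic domain, its state per agent has a size independent of the number of agents.

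## I. Introduction

Sensor fusion, multi-vehicle coordination and large scale learning all lead to networks of $N$ agents that must solve

$$\min_{\tilde x\in\mathbb R^M}\;F(\tilde x)=\sum_{i=1}^N f_i(\tilde x),\tag{1}$$

where only agent $i$ knows the convex function $f_i$. The links carry quantized data. We ask whether a quantizer of fixed resolution allows the agents to settle on *exactly* the same point, in *finite* time, with an error that does *not* grow with the network. Exact agreement can be checked edge by edge, and it lets the links fall silent. Approximate agreement on each edge permits an error proportional to the diameter.

Existing methods meet parts of this goal. The error bound of the quantized subgradient method [2] grows with $N$. Vanishing error is possible with small step sizes [3] or progressively refined quantizers [4], [5], but these methods converge only asymptotically. The recent algorithms [6], [7] treat smooth strongly convex objectives, even on directed graphs. They run a randomized averaging protocol to completion inside every iteration and require a bound on the diameter.

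More is known for scalar averaging. Integer gossip reaches two adjacent levels [8]. Deterministic rounding [9] either agrees or cycles in a small set [10], and its discrepancy can be bounded independently of $N$ [11]. Finite automata with port labels can compute quantized averages [12]. These analyses use the order of the real line, which is unavailable when the objectives couple the coordinates.

Zhu, Hong and Chen [1] proposed the quantized consensus ADMM (QC-ADMM) to meet the whole goal. They stated that it reaches a consensus in logarithmic time with an error independent of $N$. The convergence claim does not hold. For scalar averaging, Zhu and Chen [13] prove only that the iterates converge or cycle. Their one-bit variant converges if the average is far enough from the quantizer threshold [14]. Examples 1 and 2 below show that cycles occur for every penalty parameter, and that the error bound of [1] fails for $M=2$.

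Our main contribution is an algorithm, *anchored quantized consensus* (AQC), that reaches exact agreement in finite time for all closed strongly convex objectives with a common feasible point. For smooth objectives plus separable or Lipschitz terms, its error bound depends on neither the size nor the density of the network. We also give a finite-memory version. To our knowledge, these are the first such guarantees for vector problems at a fixed resolution and step size without a bound on the size or diameter. The price is a local restriction on the step sizes and an additive polynomial term in the running time.

The idea is to separate optimization from agreement. Each objective enters only through a lattice point, called the anchor. A piecewise linear modification of the dual function never increases, despite the rounding, so the anchors move finitely often. While they stand still the coordinates decouple, and alternating between two rounding thresholds destroys the remaining cycles.

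Several ingredients have earlier sources. Descent on a split dual function underlies distributed Dykstra methods [15]. Monotone potentials for rounded averaging appear in [11]. Rounding toward zero is a classical remedy for limit cycles in digital filters [16]. We also use a perceptron-type argument [17], a schedule in the spirit of [18], and a synchronizer as in [19].

Section II states the problem and reviews the QC-ADMM. Section III develops and analyzes the AQC. Section IV gives the finite-memory version, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the all-one vector. A variable without an agent index stacks the values of all agents. $\Pi$ subtracts the network mean, and $N\times N$ matrices act on each of the $M$ coordinates separately. $L^\dagger$ is a pseudoinverse and $\varphi^*$ a convex conjugate. We write $\tilde O(J)$ for $O(J\ln^2J)$. In the lemmas and theorems, the constants in $O$ and $\tilde O$ are absolute.

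## II. Distributed Optimization via the Quantized ADMM

### A. Problem Setting and Assumptions

The network is a fixed connected undirected graph with $N\ge2$ agents, and $\mathcal N_i$ is the set of neighbors of $i$. Messages lie in $\Lambda^M$, where $\Lambda=\Delta\mathbb Z$.

**Assumption 1.** Each $f_i:\mathbb R^M\to\mathbb R\cup\{\infty\}$ is closed and $m$-strongly convex for a known $m>0$, and $F$ is finite somewhere.

**Assumption 2.** $f_i=g_i+h_i$, where $g_i$ is $m$-strongly convex with an $M_g$-Lipschitz gradient on $\mathbb R^M$, and $h_i$ is proper, closed and convex. We write $\kappa=M_g/m$.

Assumption 1 holds throughout, so (1) has a unique solution $\tilde x^*$. Assumption 2 is used only where stated.

The step sizes are edge weights $\rho_{ij}=\rho_{ji}>0$ satisfying

$$\sum_{j\in\mathcal N_i}\rho_{ij}\le \frac m{24}.\tag{2}$$

A local choice is $\rho_{ij}=m/(24\max\{|\mathcal N_i|,|\mathcal N_j|\})$. Put $\mu=m/3$, and let $L$ be the Laplacian with weights $a_{ij}=\rho_{ij}/\mu$. Then $a_i:=\sum_ja_{ij}\le1/8$ and $0\preceq L\preceq I/4$. Let $\lambda$ be the smallest nonzero eigenvalue of $L$. The initial gap is measured by

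$$\Omega=\frac1{\mu\Delta^2}\Big(F(\tilde x^*)-\sum_i\min_{\tilde x}\big\{f_i(\tilde x)-\tfrac\mu2\|\tilde x\|^2\big\}\Big).$$

### B. Limit Cycles of the QC-ADMM

Let $Q$ round each entry to the nearest point of $\Lambda$, and put $q_i^k=Q(x_i^k)$. The QC-ADMM with penalty $\rho$ is

$$0\in\partial f_i(x_i^{k+1})+2\rho|\mathcal N_i|x_i^{k+1}+\alpha_i^k-\rho\sum_{j\in\mathcal N_i}(q_i^k+q_j^k),$$

$$\alpha_i^{k+1}=\alpha_i^k+\rho\sum_{j\in\mathcal N_i}(q_i^{k+1}-q_j^{k+1}).$$

**Example 1.** Take two agents, $M=\Delta=1$, any $\rho>0$, and $f_i(\tilde x)=\rho(\tilde x-r_i)^2$ with $(r_1,r_2)=(5/4,-1/4)$. Then

$$x_i^{k+1}=\tfrac14\big(2r_i-\alpha_i^k/\rho+q_1^k+q_2^k\big).$$

From the zero state, $x^1=(5/8,-1/8)$ and $\alpha^1=(\rho,-\rho)$. Afterwards $(x^k;\alpha^k)$ alternates between $(5/8,3/8;\,2\rho,-2\rho)$ and $(3/8,5/8;\,\rho,-\rho)$. The messages disagree for all $k\ge1$.

This contradicts Theorems 2 and 3 of [1]. In the proof there, the terms of the accumulated error change with the iteration number. Bounding their sum therefore gives boundedness but not convergence.

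## III. Anchored Quantized Consensus

Let $T$ round each entry toward zero onto $\Lambda$, and let $Q_\theta(t)=\Delta\lfloor t/\Delta+\theta\rfloor$.

Divide time into stages $r=1,2,\dots$, and let $\ell_r$ be the largest power of two dividing $r$. Stage $r$ consists of $\ell_r$ iterations with $\theta_k=1/4$, followed by $\ell_r$ iterations with $\theta_k=3/4$.

> **Algorithm 1 (AQC).** Set $z_i^0=\alpha_i^0=0$. For $k=0,1,\dots$, every agent $i$ performs:
>
> *$x$-update:* $\;x_i^k=\arg\min_{\tilde x}\big\{f_i(\tilde x)-\frac\mu2\|\tilde x-z_i^k\|^2\big\}$.
>
> *$z$-update:* $\;z_i^{k+1}=z_i^k+T\big(x_i^k-z_i^k+\alpha_i^k/\mu\big)$.
>
> *$q$-update:* Put $w_i^k=z_i^{k+1}-\alpha_i^k/\mu$. In each coordinate where $k\geq1$ and $w_i^k$ equals $w_i^{k-1}$, keep the entry of $q_i^{k-1}$. In the other coordinates, use $Q_{\theta_k}(w_i^k)$. Broadcast the resulting $q_i^k\in\Lambda^M$.
>
> *$\alpha$-update:* $\;\alpha_i^{k+1}=\alpha_i^k+\sum_{j\in\mathcal N_i}\rho_{ij}(q_i^k-q_j^k)$.

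The $x$-update is a strongly convex problem because $\mu<m$. We call $z_i^k\in\Lambda^M$ the *anchor*.

The algorithm is *at rest* at iteration $k$ if $z^{k+1}=z^k$ and all $q_i^k$ equal one point $\tilde x_Q^*$. In that case $\alpha^{k+1}=\alpha^k$, so $x,z,w,q,\alpha$ never change again. Agents that transmit only changed messages then remain silent.

### A. Connection with Quantized Averaging

Replacing $f_i(\tilde x)$ by $f_i(\Delta\tilde x)/(\mu\Delta^2)$ gives $\Delta=\mu=1$ and $m=3$, and preserves $L$, $\kappa$ and $\Omega$. We use these units except where $\Delta$, $\mu$ or $m$ is displayed.

Put $\varphi_i=f_i-\frac12\|\cdot\|^2$. It is $2$-strongly convex, so $\nabla\varphi_i^*$ is $\frac12$-Lipschitz. The $x$-update reads $x_i^k=\nabla\varphi_i^*(-z_i^k)$. With $y^k=z^k-\alpha^k$ and $n^k=T(x^k-y^k)$, the other updates become

$$z^{k+1}=z^k+n^k,\qquad w^k=y^k+n^k,\qquad y^{k+1}=w^k-Lq^k.\tag{3}$$

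Thus, while the anchors are fixed, $y$ follows a quantized averaging iteration in each coordinate. The vectors $n^k$ and $q^k$ are integral, and

$$(x^k-y^k)^Tn^k\ge\|n^k\|^2,\qquad\|x^k-w^k\|_\infty<1,\qquad\|q^k-w^k\|_\infty\le\tfrac34.\tag{4}$$

Define the dual gap

$$H^k=F(\tilde x^*)+\sum_i\varphi_i^*(-z_i^k)+\tfrac12\|y^k\|^2.$$

Since $\sum_i\alpha_i^k=0$, we have $\sum_iy_i^k=\sum_iz_i^k$. Hence every $u$ with $F(u)<\infty$ satisfies

$$H^k+F(u)-F(\tilde x^*)=\sum_iD_i^k(u)+\tfrac12\sum_i\|y_i^k-u\|^2,\tag{5}$$

where $D_i^k(u)=\varphi_i(u)-\varphi_i(x_i^k)+(z_i^k)^T(u-x_i^k)\ge0$. Taking $u=\tilde x^*$ gives $H^k\ge\frac12\|\Pi y^k\|^2$.

Rounding can increase $H^k$, so we modify it. Let $P$ be the piecewise linear function that interpolates $t^2/2$ at the integers. It is convex, and $P(t)-t^2/2$ is $1$-periodic with values in $[0,1/8]$. Define $\Psi^k$ by replacing $\frac12\|y^k\|^2$ in $H^k$ with the sum of $P$ over the entries of $y^k$. Then

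$$\tfrac12\|\Pi y^k\|^2\le H^k\le\Psi^k\le H^k+\tfrac18NM,\qquad H^0=\Psi^0=\Omega.\tag{6}$$

**Lemma 1.** For every $k$, $\;\Psi^{k+1}\le\Psi^k-\frac14\|n^k\|^2$.

*Proof.* Omit the index $k$. Moving $(z,y)$ to $(z+n,y+n)$ changes $H$ by at most

$$-x^Tn+\tfrac14\|n\|^2+y^Tn+\tfrac12\|n\|^2\le-\tfrac14\|n\|^2,\tag{7}$$

by smoothness of $\varphi_i^*$ and (4). Since $n$ is integral, $\Psi$ changes by the same amount.

It remains to pass from $w$ to $y^+=w-Lq$. Fix a coordinate and set $b_i=q_i+(w_i-q_i)/(1-a_i)$. Then

$$w_i=(1-a_i)b_i+a_iq_i,\qquad y_i^+=(1-a_i)b_i+\sum_ja_{ij}q_j.\tag{8}$$

We have $|b_i-q_i|\le6/7$, so $P$ is affine between the integer $q_i$ and $b_i$. Jensen's inequality gives

$$P(y_i^+)\le(1-a_i)P(b_i)+\sum_ja_{ij}P(q_j)=P(w_i)+\sum_ja_{ij}\big(P(q_j)-P(q_i)\big).\tag{9}$$

The last terms cancel when summed over $i$. ∎

The anchors therefore move in at most $4\Omega$ iterations. Next we show that a long stage with fixed anchors ends in agreement.

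**Lemma 2.** Suppose that $\Psi\le\Gamma$ at the start of stage $r$, that no anchor moves during the stage, and that

$$\ell_r\ge\ell(\Gamma):=\lambda^{-1}\big(\ln(1+\Gamma/\lambda)+30N^{3/2}\big).$$

Then the algorithm is at rest at the last iteration of the stage.

*Proof.* Fix a coordinate, so that $y^k=w^k$ and $q^k$ lie in $\mathbb R^N$. Once the entries of $q^k$ agree, $y$ stops changing and $q$ is retained for the rest of the stage. It suffices to find one iteration of agreement.

The mean $\bar y$ of $y^k$ is constant. The cell on which $Q_\theta=c$ has center $\gamma_c=c-\theta+\frac12$. The centers for the two values of $\theta$ together form $\frac14+\frac12\mathbb Z$, so for one $\theta$ some center is within $1/4$ of $\bar y$. Consider the half of the stage that uses this $\theta$. Number its iterations from $0$, and suppose that none of them has agreement.

*Step 1: boundedness.* Let $V^k=\frac12(y^k)^TL^\dagger y^k$. By (3),

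$$V^{k+1}-V^k=-(\Pi y^k)^Tq^k+\tfrac12(q^k)^TLq^k.\tag{10}$$

Since $L\preceq\Pi$, the right side is at most

$$\tfrac12\|\Pi(q^k-y^k)\|^2-\tfrac12\|\Pi y^k\|^2\le N/2-\lambda V^k.$$

Also $V^0\le\Gamma/\lambda$ by (6). Hence $V^k\le N/\lambda$ for $k\ge k_0:=\lceil\lambda^{-1}\ln(1+\Gamma/\lambda)\rceil$. Using $\|L^\dagger y^k\|^2\le2V^k/\lambda$, we obtain, for $k_0\le s\le t\le\ell_r$,

$$\Big\|\Pi\sum_{k=s}^{t-1}q^k\Big\|=\|L^\dagger(y^s-y^t)\|\le B:=\frac{3\sqrt N}\lambda.\tag{11}$$

*Step 2: descent.* Call agent $i$ *stale* at iteration $k$ if $q_i^k\ne Q_\theta(y_i^k)$. An agent that is not stale cannot become stale in this half of the stage. A stale agent has held the same value since iteration $0$.

Let $c$ be an integer such that every stale agent holds $c$, and put $d^k=q^k-c\mathbf 1\neq0$. If $d_i^k\ne0$, then $y_i^k$ is within $1/2$ of $\gamma_c+d_i^k$. Thus $(y_i^k-\gamma_c)d_i^k\ge\frac12(d_i^k)^2$ for all $i$. Equation (10) and $L\preceq I/4$ give

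$$V^{k+1}-V^k\le-\tfrac38\|d^k\|^2+(\bar y-\gamma_c)\mathbf 1^Td^k.\tag{12}$$

*Step 3: stale agents disappear.* Let $k_1=k_0+\lceil2B\rceil$, and suppose that some agent is stale at $k_1$. Apply (11) with $s=k_0$ and $t=k_1$. It shows that all stale agents hold the same integer $c$. It also shows that the mean of $q$ over all agents and these iterations is within $1/2$ of $c$. By (4), $|\bar y-c|\le5/4$, so $|\bar y-\gamma_c|\le3/2$.

If an agent is still stale at iteration $t-1\ge k_1$, its entry of $\sum_{k=k_1}^{t-1}d^k$ is zero. By (11), the entries of that vector then have a sum of magnitude at most $NB$. Summing (12) yields

$$\tfrac38(t-k_1)\le N/\lambda+\tfrac32NB.$$

So stale agents exist in at most $15N^{3/2}/\lambda$ iterations from $k_1$ on.

*Step 4: agreement.* When no agent is stale, choose $c$ with $|\bar y-\gamma_c|\le1/4$. Integrality gives $|\mathbf 1^Td^k|\le\|d^k\|^2$. By (12), $V$ then falls by at least $1/8$ per iteration, which can happen at most $8N/\lambda$ times after $k_1$.

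Altogether $\ell_r\le k_1+(15N^{3/2}+8N)/\lambda<\ell(\Gamma)$, a contradiction. ∎

**Lemma 3.** If $\Psi^k\le\Gamma$ with $\Gamma\ge1$, the algorithm is at rest within $9k+\tilde O(\Gamma N^{3/2}/\lambda)$ iterations. At rest there are $v_i\in\partial f_i(x_i)$ such that

$$\max_i\|x_i-\tilde x_Q^*\|_\infty\le\tfrac74\Delta,\qquad\Big\|\frac1N\sum_iv_i\Big\|_\infty\le\mu\Delta.\tag{13}$$

*Proof.* Let $S(r)=2\sum_{j\le r}\ell_j$ be the length of the first $r$ stages. Then

$$S(2r)=2r+2S(r)\le3S(r),\qquad S(r)\le2r(1+\log_2r).$$

Let $r_0\geq1$ be the first index with $S(r_0)\ge k$, so that $S(r_0)\le3k+2$. Let $\ell$ be the least power of two with $\ell\ge\ell(\Gamma)$, and put $r_1=\ell(\lfloor4\Gamma\rfloor+1)$.

Among stages $r_0+1,\dots,r_0+r_1$, there are $\lfloor4\Gamma\rfloor+1$ with $\ell_r\ge\ell$. By Lemma 1, anchors move in at most $\lfloor4\Gamma\rfloor$ of them. Lemma 2 applies to a remaining one. The time bound follows from $S(r_0+r_1)\le3\max\{S(r_0),S(r_1)\}$.

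The $x$-update gives $v_i:=x_i-z_i\in\partial f_i(x_i)$. At rest $w=y$, so $\sum_iv_i=\sum_i(x_i-w_i)$. Now (13) follows from (4). ∎

### B. Convergence Results: Smooth Objective Functions

We need two more lemmas, which will also serve the non-smooth case. The first turns (13) into a distance bound.

**Lemma 4.** Let Assumption 2 hold. Let $v_i\in\partial f_i(x_i)$ satisfy the second inequality in (13), and put $\sigma_i=v_i-\nabla g_i(x_i)\in\partial h_i(x_i)$. Suppose that $u\in\mathbb R^M$ and $e,\varepsilon\ge0$ satisfy, for all $i$,

$$\|x_i-u\|\le e,\qquad h_i(u)-h_i(\tilde x^*)\le\sigma_i^T(u-\tilde x^*)+\varepsilon.\tag{14}$$

Then

$$\|u-\tilde x^*\|\le\big(\tfrac13\sqrt M\Delta+\tfrac32e\big)\sqrt\kappa+\sqrt{\varepsilon/m}.$$

*Proof.* Put $\delta=u-\tilde x^*$. Optimality of $\tilde x^*$ gives $\sum_i[\nabla g_i(\tilde x^*)^T\delta+h_i(u)-h_i(\tilde x^*)]\ge0$. With (13) and (14), this implies

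$$\frac1N\sum_i\big(\nabla g_i(x_i)-\nabla g_i(\tilde x^*)\big)^T\delta\le\tfrac m3\sqrt M\Delta\|\delta\|+\varepsilon.$$

Write $\nabla g_i(x_i)-\nabla g_i(\tilde x^*)=m(x_i-\tilde x^*)+p_i$. Cocoercivity of the gradient of $g_i-\frac m2\|\cdot\|^2$ gives $\|p_i\|^2\le(M_g-m)\,p_i^T(x_i-\tilde x^*)$. Hence

$$p_i^T\delta\ge p_i^T(x_i-\tilde x^*)-e\|p_i\|\ge-\tfrac14(M_g-m)e^2.$$

Moreover $(x_i-\tilde x^*)^T\delta\ge\|\delta\|^2-e\|\delta\|$. Therefore

$$\|\delta\|^2\le\big(\tfrac13\sqrt M\Delta+e\big)\|\delta\|+\tfrac14\kappa e^2+\varepsilon/m,$$

which implies the claim. ∎

The second lemma shows that the potential falls geometrically to a level independent of $\Delta$.

**Lemma 5.** Suppose that for some $\omega\ge1$ and every $k$,

$$H^k\le2\kappa\omega\|\Pi x^k\|^2+\|x^k-y^k\|^2.\tag{15}$$

Put $\eta=\lambda/(8\kappa\omega)$. Then $\Psi^k\le NM/\eta$ for all $k\ge\eta^{-1}\ln(1+\Omega)$.

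*Proof.* Since $L^2\preceq L\preceq I/4$,

$$\tfrac12\|w-Lq\|^2-\tfrac12\|w\|^2\le-\tfrac12w^TLw+\tfrac12(q-w)^TL(q-w)\le-\tfrac\lambda2\|\Pi w\|^2+\tfrac18NM.$$

Together with (7), this gives

$$H^{k+1}\le H^k-\tfrac14\|n^k\|^2-\tfrac\lambda2\|\Pi w^k\|^2+\tfrac18NM.$$

By (4) and (15),

$$H^k\le4\kappa\omega\|\Pi w^k\|^2+2\|n^k\|^2+6\kappa\omega NM.$$

Multiplying this by $\eta$ and using $\lambda\le1/4$, we get $H^{k+1}\le(1-\eta)H^k+\frac5{16}NM$. Thus $H^k\le1+5NM/(16\eta)$ for the stated $k$. The claim follows from (6) and $\eta\le1/32$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold with $h_i=0$, and let the step sizes satisfy (2). Then Algorithm 1 has the following properties.

1. *Convergence:* it comes to rest at a common point $\tilde x_Q^*\in\Lambda^M$.
2. *Consensus error:* $\|\tilde x_Q^*-\tilde x^*\|\le3\sqrt{\kappa M}\,\Delta$.
3. *Number of iterations:* with $\eta=\lambda/(8\kappa)$, the number of iterations is at most

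$$\frac9\eta\ln(1+\Omega)+\tilde O\Big(\frac{MN^{5/2}}{\eta\lambda}\Big).\tag{16}$$

*Proof.* *Convergence:* Apply Lemma 3 with $k=0$ and $\Gamma=1+\Omega$.

*Consensus error:* Apply Lemma 4 with $u=\tilde x_Q^*$, $e=\frac74\sqrt M\Delta$ and $\varepsilon=0$.

*Number of iterations:* Smoothness gives

$$D_i^k(u)\le\tfrac12(3\kappa-1)\|u-x_i^k\|^2.\tag{17}$$

Insert this and $\frac12\|y_i^k-u\|^2\le\|y_i^k-x_i^k\|^2+\|x_i^k-u\|^2$ into (5). The result is

$$H^k\le2\kappa\sum_i\|x_i^k-u\|^2+\|x^k-y^k\|^2.\tag{18}$$

Taking $u$ to be the mean of the $x_i^k$ proves (15) with $\omega=1$. Lemmas 5 and 3 give (16). ∎

The order of the error bound cannot be improved for this algorithm.

**Example 2.** Take $N=M=2$, $t>0$, and

$$f_\pm(\tilde x)=\tfrac12\|\tilde x-(0,\pm\Delta/3)\|^2+\tfrac12(\tilde x_1\pm t\tilde x_2-t\Delta/3)^2.$$

Here $m=1$ and $\kappa=2+t^2$. The local minimizers are $(0,\pm\Delta/3)$, whereas $\tilde x^*=(t\Delta/6,0)$.

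The first $x$-update of the AQC has norm at most $\frac m{m-\mu}\cdot\frac\Delta3=\frac\Delta2$ at each agent. The algorithm therefore rests at $0$. Repeating the construction in $M/2$ pairs of coordinates gives the error $\frac16\sqrt{(\kappa-2)M/2}\,\Delta$.

The QC-ADMM started from zero also stays at $0$, because each local $x$-update has norm at most $\Delta/3$. For large $t$, its error exceeds the bound $(\frac12+\rho)\sqrt2\Delta$ stated in [1].

### C. Convergence Results: General Objective Functions

Call $h_i$ *separable* if $h_i(\tilde x)=\sum_lh_{il}(\tilde x_l)$. This covers $\ell_1$ penalties with private weights and private box constraints.

Call it *piecewise linear* if, in addition, each $h_{il}$ has finitely many affine pieces on a closed interval and is infinite elsewhere. The breakpoints of $h_{il}$ are its kinks and the finite endpoints of that interval. Let $W$ be the least distance between two distinct breakpoints in the same coordinate, pooled over all agents. Set $W=\infty$ if there is no such pair.

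**Theorem 2.** Let Assumption 1 hold, and let the step sizes satisfy (2). Then Algorithm 1 has the following properties.

1. *Convergence:* it comes to rest at a common point $\tilde x_Q^*\in\Lambda^M$, and the approximate optimality conditions (13) hold.
2. *Consensus error:* under Assumption 2,

$$\|\tilde x_Q^*-\tilde x^*\|\le\begin{cases}8\sqrt{\kappa M}\,\Delta,&\text{if every }h_i\text{ is separable},\\[2pt]3\sqrt{\kappa M}\,\Delta+2\big(G\sqrt M\Delta/m\big)^{1/2},&\text{if every }h_i\text{ is }G\text{-Lipschitz on }\mathbb R^M.\end{cases}$$

3. *Number of iterations:* it is at rest within $\tilde O((1+\Omega)N^{3/2}/\lambda)$ iterations. Under Assumption 2 with piecewise linear $h_i$, the bound (16) also holds with

$$\eta=\frac\lambda{8\kappa\,(N+1+\Omega\Delta^2/W^2)}.$$

*Proof.* *Convergence:* Lemmas 1–3 use only Assumption 1. Apply Lemma 3 with $k=0$ and $\Gamma=1+\Omega$. This also gives the first time bound.

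*Consensus error:* In the separable case, let $u$ be the projection of $\tilde x^*$ onto the cube with center $\tilde x_Q^*$ and half-width $\frac74\Delta$. This cube contains every $x_i$. So for each $i$ and $l$ there is $t\in[0,1]$ with $u_l-\tilde x_l^*=t(x_{il}-\tilde x_l^*)$. Convexity gives

$$h_{il}(u_l)-h_{il}(\tilde x_l^*)\le t\big(h_{il}(x_{il})-h_{il}(\tilde x_l^*)\big)\le\sigma_{il}(u_l-\tilde x_l^*).$$

Lemma 4 applies with $e=\frac72\sqrt M\Delta$ and $\varepsilon=0$. Adding $\|u-\tilde x_Q^*\|\le\frac74\sqrt M\Delta$ gives the first bound.

In the Lipschitz case, take $u=\tilde x_Q^*$ and $e=\frac74\sqrt M\Delta$. Since $\|\sigma_i\|\le G$,

$$h_i(u)-h_i(\tilde x^*)\le Ge+\sigma_i^T(x_i-\tilde x^*)\le2Ge+\sigma_i^T(u-\tilde x^*).$$

Lemma 4 applies with $\varepsilon=2Ge$.

*Number of iterations:* By Lemmas 5 and 3, it suffices to prove (15) with $\omega=N+1+\Omega/W^2$ in normalized units. Let $I_l$ be the interval spanned by $x_{1l}^k,\dots,x_{Nl}^k$.

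If some $I_l$ has length at least $W$, then $\|\Pi x^k\|^2\ge W^2/2$. Since $H^k\le\Psi^k\le\Omega$, (15) follows.

Otherwise each $I_l$ contains at most one breakpoint. Let $u_l$ be that breakpoint if it exists, and any point of $I_l$ if not. For every agent, either $x_{il}^k=u_l$, or $h_{il}$ is differentiable at $x_{il}^k$ and affine from there to $u_l$. Hence $F(u)<\infty$ and $h_i$ contributes nothing to $D_i^k(u)$. Thus (17) and (18) hold for this $u$.

Finally, let $\bar x$ be the mean of the $x_i^k$. Since $u_l\in I_l$, we have $\|\bar x-u\|\le\|\Pi x^k\|$, and so

$$\sum_i\|x_i^k-u\|^2=\|\Pi x^k\|^2+N\|\bar x-u\|^2\le(N+1)\|\Pi x^k\|^2.$$

This proves (15). ∎

**Remark 1.** The product $\Omega\Delta^2$ does not depend on $\Delta$, so neither does $\eta$. For a fixed problem and network, (16) grows like $\log(1/\Delta)$. For the LASSO with strongly convex $g_i$ and $h_i=\xi_i\|\cdot\|_1$, we have $W=\infty$. Then $\eta=\lambda/(8\kappa(N+1))$ for all weights $\xi_i\geq0$ and all dimensions.

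**Remark 2.** An agent needs a new $x$-update only when its anchor has moved. By Lemma 1, the whole run uses at most $N+4\Omega$ local minimizations, whatever the topology.

## IV. A Finite-Memory Implementation

The iteration counter of Algorithm 1 needs more bits on larger networks. We now remove both the counter and synchrony, at the cost of somewhat longer messages.

Let $K\ge8\max_i|\mathcal N_i|$ be an integer known to all agents, and put $\rho_{ij}=\mu/K$. Replace the $q$-update by nearest rounding, $q_i^k=Q(w_i^k)$. Relations (3) and (4) still hold. Consequently, so do Lemmas 1 and 5 and both proofs of (15).

Call iteration $k$ *terminal* if no anchor moves in it and $\|q_i^k-q_j^k\|_\infty\le2\Delta$ for all pairs $i,j$. The protocol below runs iterations on demand until it reaches a terminal one.

An agent is at *level* $k$ when its latest $q$-update is that of iteration $k$. It shows its neighbors $k\bmod3$, its last two values of $q_i$, and a label $c_i\in\Lambda^M$. All agents start at level $0$ with $c_i=q_i^0$.

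> **Algorithm 2.** When activated at level $k$, agent $i$ reads what its neighbors currently show. It *advances* if no neighbor is at a lower level and at least one of the following holds:
>
> - a neighbor is at a higher level;
> - its own anchor moved in iteration $k$;
> - an entry of $q_i^k-c_i$ exceeds $2\Delta$.
>
> To advance, it performs the $\alpha$-update of iteration $k$ and the $x$-, $z$- and $q$-updates of iteration $k+1$, and sets $c_i=q_i^{k+1}$. Otherwise it replaces $c_i$ by the entrywise minimum of $c_i$ and the labels of its neighbors at level $k$.

**Theorem 3.** Let Assumption 1 hold, and let every agent be activated infinitely often, in any order. Then Algorithm 2 has the following properties.

1. *Convergence:* after finitely many state changes, all agents hold the same label $c$ and no state changes again.
2. *Consensus error:* the point $\tilde x_Q^*=c+\Delta\mathbf 1$ satisfies (13) with $5/2$ in place of $7/4$. Under Assumption 2 with separable $h_i$, $\|\tilde x_Q^*-\tilde x^*\|\le11\sqrt{\kappa M}\,\Delta$.
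3. *Number of iterations:* the final level is $O(K(1+\Omega)^{3/2}/\lambda)$. Whenever Theorem 1 or 2 supplies a rate $\eta$, it is also at most $\eta^{-1}\ln(1+\Omega)+O(K(NM/\eta)^{3/2}/\lambda)$.
4. *Memory:* suppose that every $f_i$ has domain $[-R,R]^M$, where $0<R\in\Lambda$, and is $G$-Lipschitz there. Then the state of an agent, excluding the work space of its local minimization, fits in $O\big(M\log(K(R+G/m)/\Delta)\big)$ bits.

*Proof.* We first bound the index of the first terminal iteration in the synchronous recursion (3).

*Number of iterations:* Suppose that $\Psi^k\le\Gamma$ with $\Gamma\ge1$. The entries of $y$ lie in $\mathbb Z/K$, where $P$ takes values in $\mathbb Z/(2K)$. Together with Lemma 1, this shows that any strict decrease of $\Psi$ is at least $1/(2K)$. At most $2K\Gamma$ strict decreases therefore occur from iteration $k$ on.

Consider a run of iterations $s,\dots,t-1$, with $s\ge k$, in which $\Psi$ does not decrease. No anchor moves, and (9) is an equality for every agent and coordinate. Thus $b_i$ and all neighboring $q_j$ lie in one interval between consecutive integers.

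By (8), a noninteger $y_i$ stays in its open unit interval. An integer $y_i$ either stays fixed or enters an adjacent open interval. So each entry of $q_i$ is confined to two consecutive integers throughout the run.

If iteration $s$ is not terminal, two agents differ by at least $3$ in some coordinate. They then differ by at least $1$, with the same sign, throughout the run. On the other hand, (6) gives

$$\Big\|\Pi\sum_{k'=s}^{t-1}q^{k'}\Big\|=\|L^\dagger(y^s-y^t)\|\le2\sqrt{2\Gamma}/\lambda.$$

Hence $t-s\le4\sqrt\Gamma/\lambda$. The first terminal iteration $k^*$ therefore satisfies $k^*\le k+O(K\Gamma^{3/2}/\lambda)$. The two stated bounds follow from $(k,\Gamma)=(0,1+\Omega)$ and from Lemma 5, once we show that the final level is $k^*$.

*Convergence:* Neighboring levels differ by at most one. Levels modulo $3$ and two stored values of $q_i$ thus suffice to reproduce the synchronous recursion exactly.

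A label at level $k$ is the entrywise minimum of some of the $q_j^k$. At level $k^*$, neither of the last two advancing conditions can hold, so no agent can be the first to leave that level. Labels decrease only finitely often at each level. Hence the state eventually stops changing.

In the final state, an agent of lowest level has no higher neighbor, since otherwise it would advance. By connectivity, all levels equal some $k$, and all labels equal the entrywise minimum of all $q_j^k$. No agent can advance, so $k$ is terminal and $k=k^*$.

*Consensus error:* At the final level, $\|q_i-\tilde x_Q^*\|_\infty\le1$, $\|w_i-q_i\|_\infty\le1/2$ and $\|x_i-w_i\|_\infty<1$. Also $w=y$. This gives (13) with $5/2$, as in Lemma 3. The separable case of Theorem 2, with a cube of half-width $\frac52\Delta$, gives the constant $\frac13+\frac{15}2+\frac52<11$.

*Memory:* Each entry of $w_i$ lies between the corresponding entries of $y_i$ and $x_i$. Since $R$ is an integer in normalized units, induction using (8) keeps $y_i$, $w_i$, $q_i$ and $b_i$ in $[-R,R]^M$. The labels lie there too.

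The function $\varphi_i$ is $(G+R)$-Lipschitz in each coordinate on this cube. If $z_{il}>G+R$, minimizing $\varphi_i(\tilde x)+z_i^T\tilde x$ gives $x_{il}=-R$, so $n_{il}\le0$. The case $z_{il}<-(G+R)$ is symmetric. Since $|n_{il}|\le2R$, we always have $|z_{il}|\le G+3R$.

An agent stores $z_i$, the integer vector $Kw_i$, two values of $q_i$, its label, its level modulo $3$, and one bit recording whether its anchor moved. Undoing the normalization gives the bound. ∎

**Remark 3.** Writing down a lattice point of the cube already takes $M\log_2(2R/\Delta+1)$ bits. For bounded $K$ and $G/(mR)$, the state of an agent is within a constant factor of this size on networks of every order.

## V. Conclusion

Exact agreement in finite time is achievable with a fixed lattice and fixed step sizes, for all closed strongly convex objectives with a common feasible point. When the non-smooth terms are separable, the consensus error is $O(\sqrt{\kappa M}\Delta)$ on every fixed connected undirected network. For objectives that are Lipschitz on a common cubic domain, the state of each agent can also be bounded independently of the network size, given a degree bound. The agents fall silent, but they do not learn that all the others have done so.

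Two questions remain.

1. The additive term in (16) is a large polynomial, and the rate $\eta$ is not accelerated. We do not know the optimal time for exact agreement at a fixed resolution.
2. Lemma 1 is proved for symmetric weights, and Lemma 2 for a fixed topology. General directed or time-varying networks require further ideas.

## References

[1] S. Zhu, M. Hong, and B. Chen, "Quantized consensus ADMM for multi-agent distributed optimization," arXiv:1510.08736, 2015.

[2] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "Distributed subgradient methods and quantization effects," arXiv:0803.1202.

[3] A. Reisizadeh, A. Mokhtari, H. Hassani, and R. Pedarsani, "An exact quantized decentralized gradient descent algorithm," arXiv:1806.11536.

[4] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163.

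[5] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304.

[6] B. Han, X. Du, K. H. Johansson, and A. I. Rikos, "Decentralized linearized consensus ADMM with efficient quantized communication," arXiv:2607.19074, 2026.

[7] R. Wu, X. Du, M. Doostmohammadian, K. H. Johansson, and A. I. Rikos, "Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks: Extended version," arXiv:2604.16906, 2026.

[8] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, 2007.

[9] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[10] M. El Chamie, J. Liu, and T. Başar, "Design and analysis of distributed averaging with quantized communication," *IEEE Trans. Autom. Control*, vol. 61, 2016.

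[11] P. Berenbrink, R. Klasing, A. Kosowski, F. Mallmann-Trenn, and P. Uznański, "Improved analysis of deterministic load-balancing schemes," arXiv:1404.4344.

[12] J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Distributed anonymous discrete function computation," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[13] S. Zhu and B. Chen, "Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers," arXiv:1502.01053.

[14] S. Zhu and B. Chen, "Distributed detection in ad hoc networks through quantized consensus," arXiv:1612.01904.

[15] C. H. J. Pang, "Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting," *SIAM J. Optim.*, vol. 29, 2019.

[16] T. Claasen, W. Mecklenbräuker, and J. Peek, "Effects of quantization and overflow in recursive digital filters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 24, 1976.

[17] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Mathematical Theory of Automata*, 1962.

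[18] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, 1993.

[19] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.
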